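# A SHORT PATHWISE PROOF OF CONVERGENCE FOR PLUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank training with an orthonormal factor is cheapest when that factor is never re-orthogonalized, but feasibility errors then interact with gradient noise. The PLUM optimizer works in this way. With a fixed number of Newton–Schulz iterations, it is known to attain $O(T^{-1/4})$ expected stationarity and $O(T^{-1/2})$ expected maximum orthogonality error. We give a short, self-contained proof of this theorem with the same hypotheses, parameter range, and conclusions. The optimizer is analyzed deterministically, by comparing its momentum with the true gradient plus a moving average of the raw noise. Probability enters only at the end, through two variance computations that do not involve the iterates. The proof needs no stopping time, matrix inverse, or estimate of the ratio between the two step sizes. It also yields the known guarantee for the exact matrix sign.

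## 1 INTRODUCTION

Storing a weight as $W=UY^\top$ saves memory, and an orthonormal $U$ removes the scale ambiguity between the factors. PLUM (Anonymous, 2026) trains such a pair with Muon directions (Jordan et al., 2024), computed by finitely many Newton–Schulz (NS) iterations. Its main theorem bounds both the factor gradients and the drift of $U^\top U$ away from the identity.

These two quantities are coupled. Once $U_t$ loses orthonormality, $P_t=I-U_tU_t^\top$ is no longer a projector. Momentum then leaks into the span of $U_t$, which causes further drift. Moreover, past noise is multiplied by random matrices $P_t$ that are contractions only while the drift is small. The original proof therefore stops the process near the manifold and carries the stopping time through every estimate.

We avoid this by averaging the noise before any projection acts on it. With $G_t$ the true gradient and $\xi_t$ its sampling error, put

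$$Z_t=\beta Z_{t-1}+(1-\beta)\xi_t,\qquad Z_{-1}=0. \tag{1}$$

The pair $\big(P_t(G_t+Z_t)Y_t,\ (G_t+Z_t)^\top U_t\big)$ obeys almost the same recursion as the two momenta, and the new sample cancels exactly in the difference. The only geometric error left is the leak $U_t^\top M_{U,t}$ of the basis momentum. A single bound on this leak controls orthogonality, momentum estimation, and descent.

This paper contributes the following:

- A deterministic guarantee for PLUM under arbitrary gradient errors of bounded average size (Proposition 1).
- A proof of the full finite-NS theorem from that guarantee. Table 1 lists the parts of the original argument that become unnecessary.
- A derivation of the exact-sign theorem, which previously had its own convergence proof, from the same argument.

Table 1: Comparison of the two proofs. Equation numbers refer to Appendix C of Anonymous (2026).

| Task | Original proof | This proof |
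|---|---|---|
| Staying near the manifold | Stopping time and truncated moments (Eqs. 30, 34) | Induction on one event defined by the noise |
| Projecting the gradient | Exact projector $I-U(U^\top U)^{-1}U^\top$ and its perturbation (Eqs. 35, 38) | Only the algorithm's own $P_t$ |
| Estimating the momentum | Four stopped sequences, with random matrix coefficients acting on the noise (Eqs. 39–41 onward) | One deterministic recursion |
| Gradient component along $U_t$ | Case analysis of the step ratio (Eqs. 48–49) | The leak bound, reused |
| Step allocation | Weighted Cauchy–Schwarz (Eq. 45) | One factor takes the full step |

## 2 RELATED WORK

**Analysis of PLUM.** The algorithm and Theorems 1 and 2 are due to Anonymous (2026), whose proofs are the only earlier ones we know. We keep four ingredients from that paper and prove each again: the elementary NS inequalities, the three recursions in Lemma 1, a Chebyshev bound on a sum of norms, and the feasibility check for the exact sign. That paper also computes an explicit value for the constant whose existence the theorem asserts. We track only what the constant depends on.

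**Normalized momentum and Muon.** Cutkosky & Mehta (2020) combine a descent inequality with a splitting of the momentum error into initialization, drift, and a noise average as in (1). Our proof follows their outline. Shulgin et al. (2026), Kim & Oh (2026), and Peng et al. (2026) analyze inexact or finite-NS Muon on unconstrained weights, where no feasibility error arises. Andriianov et al. (2026) treat momentum on low-rank factors with exact polar steps.

**Infeasible methods and pathwise arguments.** Landing methods (Ablin & Peyré, 2022) replace retractions by a restoring term. Zeng et al. (2026) add orthogonalized momentum and obtain pathwise feasibility bounds. They use the restoring term and a skew-symmetric update, neither of which PLUM has. Separating a deterministic analysis from a condition on the noise is classical in stochastic approximation (Kushner & Clark, 1978; Kulkarni & Horn, 1996). Subtracting a linear noise process and treating the remainder pathwise is likewise a standard device for stochastic differential equations (e.g., Da Prato & Debussche, 2002).

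## 3 METHOD

We recall the iteration of Anonymous (2026), without weight decay as in its theorem. Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\|\cdot\|_2$ is the spectral norm.

### 3.1 THE FACTOR UPDATES

Let $U_t\in\mathbb R^{m\times r}$, $Y_t\in\mathbb R^{n\times r}$, $W_t=U_tY_t^\top$, and $P_t=I-U_tU_t^\top$. For an objective $f$, let $G_t=\nabla f(W_t)$, and let $\widehat G_t=G_t+\xi_t$ be the sampled gradient. Fix $\beta\in[0,1)$ and $\eta,\varepsilon,\nu>0$. Starting from $U_0^\top U_0=I_r$, $Y_0=0$, $M_{U,-1}=M_{Y,-1}=0$, and $\eta_{U,-1}=0$, PLUM computes

$$
\begin{aligned}
M_{U,t}&=P_t\Big[\frac{\beta M_{U,t-1}}{\cos\eta_{U,t-1}}+(1-\beta)\widehat G_tY_t\Big], & M_{Y,t}&=\beta M_{Y,t-1}+(1-\beta)\widehat G_t^\top U_t,\\
U_{t+1}&=\cos\eta_{U,t}\,U_t-\sin\eta_{U,t}\,Q_{U,t}, & Y_{t+1}&=Y_t-\eta_{Y,t}Q_{Y,t},
\end{aligned}\tag{2}
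$$

where $Q_{i,t}=\mathrm{NS}(M_{i,t})$ for $i\in\{U,Y\}$. With $g_{i,t}=\langle M_{i,t},Q_{i,t}\rangle$, the steps are $\eta_{i,t}=\eta\gamma_{i,t}$, where

$$\rho_{U,t}=\frac{g_{U,t}}{\|Y_t\|^2+\varepsilon},\qquad \rho_{Y,t}=\frac{g_{Y,t}}{\|U_t\|^2+\varepsilon},\qquad \gamma_{i,t}=\frac{\rho_{i,t}}{\max\{\rho_{U,t},\rho_{Y,t}\}}. \tag{3}$$

If both $\rho_{i,t}$ vanish, both $\gamma_{i,t}$ are set to zero.

### 3.2 THE NEWTON–SCHULZ MAP

For a compact SVD $M=\sum_j\sigma_ju_jv_j^\top$, a fixed NS schedule returns

$$Q=\mathrm{NS}(M)=\sum_j\phi\Big(\frac{\sigma_j}{\|M\|+\nu}\Big)u_jv_j^\top .$$

Its polynomial $\phi$ is assumed to satisfy $\alpha x\le\phi(x)\le\kappa x$ and $\phi(x)\le b$ on $[0,1]$, with $0<\alpha\le1$ and $b,\kappa\ge1$. Put $\Delta_b=\sqrt r\max\{1,b^2-1\}$. For every $U$ of compatible size,

$$
\begin{gathered}
\|Q\|_2\le b,\qquad \|Q^\top Q-I_r\|\le\Delta_b,\qquad \|U^\top Q\|\le\frac\kappa\nu\|U^\top M\|,\\
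\langle M,Q\rangle\ge\frac{\alpha\|M\|^2}{\|M\|+\nu}\ge\alpha(\|M\|-\nu).
\end{gathered}\tag{4}
$$

The third bound holds because $Q=M\Lambda$, where $\Lambda=\sum_j\sigma_j^{-1}\phi\big(\sigma_j/(\|M\|+\nu)\big)v_jv_j^\top$ has $\|\Lambda\|_2\le\kappa/\nu$. The others are read off from the singular values. In particular, $g_{i,t}\ge0$ and $0\le\eta_{i,t}\le\eta$.

### 3.3 THE EXACT MATRIX SIGN

The idealized variant uses $Q=\sum_ju_jv_j^\top$ for both factors. It keeps (3) and the right column of (2). With $\mathcal T_{-1}=0$, it replaces the left column by

$$
\begin{aligned}
M_{U,t}&=\beta\mathcal T_{t-1}+(1-\beta)P_t\widehat G_tY_t,\\
U_{t+1}&=U_t\big[I_r+(\cos\eta_{U,t}-1)Q_{U,t}^\top Q_{U,t}\big]-\sin\eta_{U,t}\,Q_{U,t},\\
\mathcal T_t&=\cos\eta_{U,t}\,M_{U,t}+\sin\eta_{U,t}\,U_tQ_{U,t}^\top M_{U,t}.
\end{aligned}\tag{5}
$$

Here $\mathcal T_t$ is the momentum after parallel transport.

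## 4 THEORETICAL ANALYSIS

For $\mathcal L(U,Y)=f(UY^\top)$, stationarity is measured by

$$S_t=\|\nabla_U\mathcal L(U_t,Y_t)\|+\|\nabla_Y\mathcal L(U_t,Y_t)\|=\|G_tY_t\|+\|G_t^\top U_t\|.$$

The hypotheses are those of Anonymous (2026), where the third appears as a standing condition.

**Assumption 1** (Objective). *The gradient of $f$ is $L$-Lipschitz, and $f\ge f_*>-\infty$.*

**Assumption 2** (Noise). *With $\mathcal F_t$ the history before sample $t$ and $B$ the batch size, $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma^2/B$.*

**Assumption 3** (Coefficient scale). *Almost surely, $\|Y_t\|\le R$ for $0\le t\le T$.*

A *constant* always means a positive number depending only on $L,R,r,\varepsilon,\alpha,b,\kappa,\|G_0\|$.

**Theorem 1** (Finite NS; Anonymous, 2026). *Let Assumptions 1–3 hold, put $\Gamma_R=1+\|G_0\|+\sqrt{3/2}\,LR+\sigma/\sqrt B$, and run (2) with*

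$$\eta\le\frac1{8b},\quad 2\eta^2\le1-\beta,\quad 2\Delta_bT\eta^2\le\frac14,\quad \nu\ge16\kappa R\Gamma_RT\eta\big[4b\eta+\sqrt{3/2}\,(1-\beta)\big]. \tag{6}$$

*Write*

$$\mathcal B_T=\frac{f(0)-f_*}{\eta T}+\frac{\beta\|G_0\|}{(1-\beta)T}+\frac\eta{1-\beta}+\sigma\sqrt{\frac{1-\beta}B}+T\eta^2+\frac1T .$$

*Then, for a constant $C$,*

$$\frac1T\sum_{t<T}\mathbb E S_t\le C\Big[\mathcal B_T+\nu+\frac{(1+T\eta)^2}T\Big], \tag{7}$$

$$\mathbb E\max_{0\le t\le T}\|U_t^\top U_t-I_r\|\le C\Big(T\eta^2+\frac1T\Big), \tag{8}$$

$$\mathbb P\Big(\max_{0\le t\le T}\|U_t^\top U_t-I_r\|\le2\Delta_bT\eta^2\Big)\ge1-\frac{\sigma^2}{B\Gamma_R^2T}. \tag{9}$$

Take $\eta=\eta_0T^{-3/4}$, $1-\beta=\beta_0T^{-1/2}$, and $\nu=\nu_0T^{-1/4}$. If these choices satisfy (6) at $T=1$, they do so for all $T$. The bounds (7) and (8) are then of order $T^{-1/4}$ and $T^{-1/2}$.

We deduce the theorem from a statement that involves no probability.

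**Proposition 1** (Pathwise guarantee). *Suppose Assumption 1 and (6) hold. Consider any run of (2) with $\|Y_t\|\le R$ for $t\le T$ whose errors satisfy*

$$\frac1T\sum_{t<T}\|\xi_t\|\le\Gamma_R+\frac\sigma{\sqrt B}. \tag{10}$$

*Then $\|U_t^\top U_t-I_r\|\le2\Delta_bT\eta^2$ for all $t\le T$. Moreover, with $Z_t$ from (1) and a constant $C$,*

$$\frac1T\sum_{t<T}S_t\le C\Big[\frac{f(0)-f_*}{\eta T}+\frac{\beta\|G_0\|}{(1-\beta)T}+\frac\eta{1-\beta}+\nu+\frac1T\sum_{t<T}\|Z_t\|\Big]. \tag{11}$$

Appendix A proves both results. For the exact sign the leak vanishes, and Appendix B obtains the following from the same argument.

**Theorem 2** (Exact sign; Anonymous, 2026). *Let Assumptions 1–3 hold and run the variant (5) with $\eta\le1$. Then every $U_t$ is orthonormal. With $v_0=\beta^2\|G_0\|^2+(1-\beta)^2\sigma^2/B$ and a constant $C$,*

$$\frac1T\sum_{t<T}\mathbb ES_t\le C\Big[\frac{f(0)-f_*}{\eta T}+\frac{\sqrt{v_0}}{(1-\beta)T}+\frac\eta{1-\beta}+\sigma\sqrt{\frac{1-\beta}B}\Big].$$

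## 5 CONCLUSION

The guarantees for PLUM depend on the noise through two averages. The average of $\|\xi_t\|$ decides whether the basis stays nearly orthonormal, and the average of $\|Z_t\|$ sets the noise term in the stationarity bound. Both can be estimated without reference to the optimizer, so the rest of the analysis is deterministic.

## APPENDIX

## A CONVERGENCE WITH FINITE NS

### A.1 Setup and orthogonality

Abbreviate

$$\delta=1-\beta,\quad s=\sigma/\sqrt B,\quad \theta_t=\eta_{U,t},\quad d=2\Delta_bT\eta^2,\quad E_t=U_t^\top U_t-I_r,\quad N_t=U_t^\top M_{U,t},$$

with $N_{-1}=0$, and let $\operatorname{avg}x_t=\frac1T\sum_{t<T}x_t$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$, and $X=O(y)$ if $\|X\|\lesssim y$. The quantity $\Gamma_R$ depends on $\sigma$ and is never absorbed into a constant.

We use one summation rule. If $x_t\ge0$, $x_{-1}=0$, and $0<q\le1$, then adding up the inequalities shows that

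$$x_t\le(1-q)x_{t-1}+y_t\quad(0\le t<k)\qquad\Longrightarrow\qquad\sum_{t<k}x_t\le\frac1q\sum_{t<k}y_t. \tag{12}$$

Until the last step of A.3, we fix one run satisfying the hypotheses of Proposition 1.

**Lemma 1** (Orthogonality and leak). *We have*

$$\max_{t\le T}\|E_t\|\le d,\qquad \operatorname{avg}\|N_t\|\lesssim\eta\nu,\qquad \operatorname{avg}\|U_t^\top Q_{U,t}\|\lesssim\eta .$$

*Proof.* For $t\ge1$, the basis update and $\tan\theta_{t-1}\le2\eta$ give

$$\Big\|\frac{U_t^\top M_{U,t-1}}{\cos\theta_{t-1}}\Big\|=\big\|N_{t-1}-\tan\theta_{t-1}\,Q_{U,t-1}^\top M_{U,t-1}\big\|\le\|N_{t-1}\|+2b\eta\|M_{U,t-1}\|. \tag{13}$$

We argue by induction from $E_0=0$. Let $1\le k\le T$, and suppose that $\|E_t\|\le d\le1/4$ for all $t<k$. For these $t$, the eigenvalues of $U_tU_t^\top$ lie in $[0,3/2]$, so

$$\|U_t\|_2\le\sqrt{3/2},\qquad\|P_t\|_2\le1,\qquad\|G_t\|\le\|G_0\|+\sqrt{3/2}\,LR\le\Gamma_R-s. \tag{14}$$

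With (10), this gives $\sum_{t<k}\|\widehat G_t\|\le2T\Gamma_R$.

Since $\cos\theta_{t-1}\ge1-\eta^2/2\ge1-\delta/4$, we have $\beta/\cos\theta_{t-1}\le1-\delta/2$. Also $U_t^\top P_t=-E_tU_t^\top$. Hence (2), (13), and (14) imply, for $t<k$,

$$
\begin{aligned}
\|M_{U,t}\|&\le(1-\delta/2)\|M_{U,t-1}\|+\delta R\|\widehat G_t\|,\\
\|N_t\|&\le d\big(\|N_{t-1}\|+2b\eta\|M_{U,t-1}\|+\sqrt{3/2}\,\delta R\|\widehat G_t\|\big).
\end{aligned}
$$

By (12), the first line gives $\sum_{t<k}\|M_{U,t}\|\le4RT\Gamma_R$. The second line, with $q=1/2$ and the condition on $\nu$ in (6), then gives

$$\sum_{t<k}\|N_t\|\le4dRT\Gamma_R\big(4b\eta+\sqrt{3/2}\,\delta\big)\le\frac{d\nu}{4\kappa\eta}.$$

By (4), it follows that $\sum_{t<k}\|U_t^\top Q_{U,t}\|\le d/(4\eta)$. Finally,

$$E_{t+1}=\cos^2\theta_t\,E_t+\sin^2\theta_t\,(Q_{U,t}^\top Q_{U,t}-I_r)-\sin\theta_t\cos\theta_t\,(U_t^\top Q_{U,t}+Q_{U,t}^\top U_t),$$

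so

$$\|E_k\|\le\Delta_bT\eta^2+2\eta\sum_{t<k}\|U_t^\top Q_{U,t}\|\le\frac d2+\frac d2 .$$

This completes the induction. The two averages follow from the case $k=T$, because $d/\eta=2\Delta_bT\eta$. □

Thus (14) holds for all $t\le T$, and $U_t,Y_t,G_t=O(1)$. Expanding the sine and cosine gives

$$U_{t+1}-U_t=-\eta_{U,t}Q_{U,t}+O(\eta^2). \tag{15}$$

Both factors therefore change by $O(\eta)$ per step. So do $P_t$ and $W_t$, and by smoothness so does $G_t$.

### A.2 Momentum estimation

Give pairs of matrices the norm $\|(X,X')\|^2=\|X\|^2+\|X'\|^2$, and define

$$M_t=(M_{U,t},M_{Y,t}),\qquad H_t(X)=(P_tXY_t,\ X^\top U_t),\qquad \mu_t=\|M_t-H_t(G_t)\|.$$

The map $H_t$ is linear. Its coefficients are bounded in spectral norm and change by $O(\eta)$ per step, so

$$H_t(X)=O(\|X\|),\qquad H_t(X)-H_{t-1}(X)=O(\eta\|X\|). \tag{16}$$

**Lemma 2** (Momentum error). *There is a constant $c\le1$ such that, whenever $\eta\le c\delta$,*

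$$\operatorname{avg}\mu_t\lesssim\frac{\beta\|G_0\|}{\delta T}+\frac\eta\delta+\nu+\operatorname{avg}\|Z_t\|.$$

*Proof.* Let $1\le t<T$. The old basis momentum enters (2) through

$$\frac{P_tM_{U,t-1}}{\cos\theta_{t-1}}=\frac{M_{U,t-1}}{\cos\theta_{t-1}}-U_t\,\frac{U_t^\top M_{U,t-1}}{\cos\theta_{t-1}} .$$

By (13) and $1/\cos\theta_{t-1}=1+O(\eta)$, we obtain

$$M_t=\beta M_{t-1}+\delta H_t(\widehat G_t)+O\big(\|N_{t-1}\|+\eta\|M_{t-1}\|\big). \tag{17}$$

Compare $M_t$ with $\widetilde M_t=H_t(G_t+Z_t)$. By (1), $G_t+Z_t=\beta(G_t+Z_{t-1})+\delta\widehat G_t$. Apply $H_t$, and use (16) and $G_t-G_{t-1}=O(\eta)$, to get

$$\widetilde M_t=\beta\widetilde M_{t-1}+\delta H_t(\widehat G_t)+O\big(\eta+\eta\|Z_{t-1}\|\big).$$

The sample $\widehat G_t$ cancels in $D_t=M_t-\widetilde M_t$. Since $\|M_{t-1}\|\le\|D_{t-1}\|+O(1+\|Z_{t-1}\|)$, there is a constant $C_1\ge1$ with

$$\|D_t\|\le(\beta+C_1\eta)\|D_{t-1}\|+C_1\big(\|N_{t-1}\|+\eta+\eta\|Z_{t-1}\|\big).$$

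Initially $D_0=-\beta H_0(G_0)=O(\beta\|G_0\|)$. Choose $c=1/(2C_1)$, so that $\beta+C_1\eta\le1-\delta/2$. Then (12), with $y_0=\|D_0\|$, and Lemma 1 yield

$$\operatorname{avg}\|D_t\|\lesssim\frac{\beta\|G_0\|}{\delta T}+\frac\eta\delta\big(\nu+1+\operatorname{avg}\|Z_t\|\big).$$

The claim follows from $\eta/\delta\le1$ and $\mu_t\le\|D_t\|+O(\|Z_t\|)$. □

### A.3 Proof of Theorem 1

**The pathwise bound.** Lemma 1 gives the first claim of Proposition 1, so it remains to prove (11). If $\eta>c\delta$, then $S_t\lesssim1\lesssim\eta/\delta$ and (11) holds. Assume therefore that $\eta\le c\delta$. We drop the index $t$ where it is clear, and put $p_t=\gamma_Ug_U+\gamma_Yg_Y$. We will twice use the identity

$$GY=PGY+U(G^\top U)^\top Y. \tag{18}$$

By (15), $W_{t+1}-W_t=-\eta(\gamma_UQ_UY^\top+\gamma_YUQ_Y^\top)+O(\eta^2)$. Smoothness gives

$$
\begin{aligned}
\frac{f(W_t)-f(W_{t+1})}\eta&=\gamma_U\langle GY,Q_U\rangle+\gamma_Y\langle G^\top U,Q_Y\rangle+O(\eta)\\
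&=p_t+O\big(\|U^\top Q_U\|+\mu_t+\eta\big).
\end{aligned}
$$

For the second line, replacing $GY$ by $PGY$ costs $O(\|U^\top Q_U\|)$ by (18). Replacing $(PGY,G^\top U)=H_t(G_t)$ by $M_t$ then costs $O(\mu_t)$. Telescoping and Lemma 1 give

$$\operatorname{avg}p_t\lesssim\frac{f(0)-f_*}{\eta T}+\eta+\operatorname{avg}\mu_t. \tag{19}$$

Next, $g_U+g_Y\lesssim p_t$. This is trivial if $g_U=g_Y=0$. Otherwise, a factor $i$ with the larger $\rho_i$ has $\gamma_i=1$, so $g_i\le p_t$. Both denominators of $\rho_U,\rho_Y$ lie in $[\varepsilon,\ R^2+3r/2+\varepsilon]$, so the other factor has $g_j\lesssim g_i$.

Now use (18) again, together with $\|M_i\|\le g_i/\alpha+\nu$ from (4):

$$S_t\lesssim\|H_t(G_t)\|\le\|M_t\|+\mu_t\lesssim p_t+\nu+\mu_t .$$

Averaging and inserting (19) and Lemma 2 proves (11), since $\eta\le\eta/\delta$. This establishes Proposition 1.

**Taking expectations.** We now use Assumption 2. The $\xi_t$ are martingale differences, hence orthogonal in $L^2$. Therefore

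$$(\mathbb E\|Z_t\|)^2\le\mathbb E\|Z_t\|^2=\delta^2\sum_{j=0}^t\beta^{2(t-j)}\,\mathbb E\|\xi_j\|^2\le\delta s^2. \tag{20}$$

The scalars $X_t=\|\xi_t\|-\mathbb E[\|\xi_t\|\mid\mathcal F_t]$ are also martingale differences, with $\mathbb EX_t^2\le s^2$ and $\|\xi_t\|\le X_t+s$. Let $\mathcal A$ be the event (10). Chebyshev's inequality gives

$$\mathbb P(\mathcal A^c)\le\mathbb P(\operatorname{avg}X_t>\Gamma_R)\le\frac{s^2}{\Gamma_R^2T}\le\frac1T .$$

Since $\max_{t\le T}\|E_t\|\le d$ on $\mathcal A$, this proves (9).

On every path, (2) gives $\|U_t\|_2\le1+bT\eta$. Hence $\|G_t\|\lesssim1+T\eta$, and both $S_t$ and $\|E_t\|$ are $O((1+T\eta)^2)$. The event $\mathcal A^c$ thus contributes to the left sides of (7) and (8) at most a constant times

$$\frac{(1+T\eta)^2}T\le2T\eta^2+\frac2T .$$

The event $\mathcal A$ contributes at most $d=2\Delta_bT\eta^2$ to (8). It contributes to (7) at most the expectation of the nonnegative right side of (11), which is $O(\mathcal B_T+\nu)$ by (20). This proves (7) and (8). □

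## B CONVERGENCE WITH THE EXACT SIGN

*Proof of Theorem 2.* Suppose that $U_t^\top U_t=I_r$ and $U_t^\top M_{U,t}=0$, as is true at $t=0$. Write $Q=Q_{U,t}$ and $\theta=\eta_{U,t}$. Then $U_t^\top Q=0$, and $\Pi=Q^\top Q$ is an orthogonal projector with $\Pi Q^\top=Q^\top$. With $J=I_r+(\cos\theta-1)\Pi$, the update (5) gives

$$U_{t+1}^\top U_{t+1}=J^2+\sin^2\theta\,\Pi=I_r,\qquad U_{t+1}^\top\mathcal T_t=\sin\theta\,(J-\cos\theta\,I_r)Q^\top M_{U,t}=0 .$$

Hence $U_{t+1}^\top M_{U,t+1}=0$. By induction, all three quantities in Lemma 1 vanish on every path, and (14) holds.

Since $\eta\le1$, the update (5) gives (15) directly. It also gives $\mathcal T_t=M_{U,t}+O(\eta\|M_{U,t}\|)$, and hence (17). The only other properties of the directions used to derive (11) were $\|Q\|_2\le b$ and $\langle M,Q\rangle\ge\max\{0,\alpha(\|M\|-\nu)\}$. The exact sign satisfies these with $\alpha=b=1$ and $\nu=0$.

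Thus (11) holds on every path with $\nu=0$. Taking expectations, and using (20) and $\beta\|G_0\|\le\sqrt{v_0}$, completes the proof. □
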